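# Percolation Graph Matching Does Not Need Compact Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Percolation graph matching (PGM) grows a map between two similar graphs from a set of seeds, by matching pairs of nodes that have $r$ matched neighboring pairs. Yartseva and Grossglauser found its critical seed density on Erdős–Rényi graphs, and conjectured that its success depends in part on the short distances in such graphs. We ask an extremal question: among the networks of a given degree on which PGM cannot make a mistake, which ones need the most random seeds?

For fixed $r\ge3$ and growing degree, the Erdős–Rényi graph is asymptotically the worst case. If no two nodes of the network have $r$ common neighbors, then $1+\varepsilon$ times the Erdős–Rényi density, computed from the minimum degree, matches almost all nodes correctly. No assumption on diameter or expansion is needed. The same holds for an arbitrary graph whose edges are retained with probability $p\ll n^{-2/r}$, and if that graph is regular, the threshold equals the Erdős–Rényi one. Some ring-shaped networks need far fewer seeds.

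The main tool is a bound for bootstrap percolation on arbitrary graphs with small codegrees. It also gives 2-neighbor contagious sets of size $nd^{-2}\,\mathrm{polylog}\,d$ in every graph with minimum degree $d$ and no 4-cycles. This improves the bound $O(nd^{-7/4})$ of Coja-Oghlan, Feige, Krivelevich and Reichman.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]; G.2.2 [Graph Theory]

## 1. INTRODUCTION

Two networks on the same population can often be aligned from their structure, once a few corresponding nodes are known. Percolation graph matching [16] is perhaps the simplest way of doing so. Each matched pair gives a mark to its neighboring pairs, and a pair with $r$ marks is matched in turn.

Yartseva and Grossglauser [16] proved a phase transition for this algorithm on correlated Erdős–Rényi graphs. They also saw it work on social networks and fail on a random geometric graph. They conjectured that its success rests partly on *compactness*: distances are short, so every node is near some seeds. This suggests that the Erdős–Rényi formula is optimistic for networks that are spread out in space.

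To test the idea, one must separate distance from a second feature of geometric graphs, namely that nearby nodes have almost the same neighbors and are easily confused. We therefore consider networks in which no two nodes have $r$ common neighbors. On such a network PGM never errs, whatever the large-scale geometry. How many random seeds can it need?

Our first contribution is the answer for fixed $r\ge3$ and growing degree, including the leading constant: asymptotically, no more than an Erdős–Rényi graph of the same degree. The network may be deterministic and irregular, and it may contain many short cycles. Only its minimum degree enters the bound.

Our second contribution concerns networks with long distances. On regular graphs thinned at rate $p\ll n^{-2/r}$, the geometry does not affect the threshold to first order. On certain rings, the required seed density is smaller than every inverse power of the degree, while the Erdős–Rényi density is a fixed inverse power.

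Section 2 reviews earlier work. Sections 3 and 4 define the algorithm and the model. Section 5 states and proves the main theorems, Section 6 treats spatial networks, and Section 7 concludes. The central percolation estimate is proved in the appendix.

## 2. RELATED WORK

In $r$-neighbor bootstrap percolation, the seeds are active initially, and any node with $r$ active neighbors becomes active. Define

$$x_*(d)=\Big(\frac{(r-1)!}{d^{\,r}}\Big)^{1/(r-1)},\qquad x_c(d)=\Big(1-\frac1r\Big)x_*(d).\tag{1}$$

We write $f\ll g$ for $f=o(g)$, and w.h.p. for "with probability tending to one". Janson, Łuczak, Turova and Vallier located the transition on the random graph.

**THEOREM 1 [12].** *Fix $r\ge2$ and $\varepsilon>0$. Let $n^{-1}\ll q\ll n^{-1/r}$ and $d=nq$. On $G(n,q)$, a fixed set of at most $(1-\varepsilon)nx_c(d)$ seeds w.h.p. activates at most $nx_*(d)$ nodes. A fixed set of at least $(1+\varepsilon)nx_c(d)$ seeds w.h.p. activates $n-o(n)$ nodes.*

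In [16] this result is transferred to PGM in the $G(n,p;s)$ model of [15], for $r\ge4$ and $p\ll n^{-3/r-\varepsilon}/\log n$. Chiasserini, Garetto and Leonardi extended the approach to scale-free [5] and geometric [6] random graphs. In [6], modified algorithms start from seeds concentrated in a small region and advance as a wave. Other algorithms use fewer seeds, or none, in particular random models [8, 10, 13, 14]. We keep the original algorithm and uniformly random seeds, and let the network be arbitrary subject to a local condition.

The density $x_c(d)$ also describes regular trees and random regular graphs of large degree [3, 4]. For general graphs, the closest work is by Coja-Oghlan, Feige, Krivelevich and Reichman [7]. They study the smallest size $m(H,r)$ of a *contagious set*, that is, a set that activates all of $H$. For $d$-regular graphs they prove $m(H,r)=O(nd^{-r/(r-1)})$ if the girth is $\Omega(\log\log d)$ or the nontrivial eigenvalues are $O(\sqrt d)$. For graphs without 4-cycles they prove $m(H,2)=O(nd^{-7/4})$, the best bound that we know of, and conjecture $O(nd^{-2})$.

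Their proof of the last bound counts witness trees of depth three and controls the dependence between them. We take this idea from [7]. The new step is to use witnesses of logarithmic size, shaped by a critical branching process, and to sum over all their overlaps without an exponential loss. This yields the right exponent and, for $r\ge3$, the right constant for random seeds.

## 3. THE MATCHING ALGORITHM

The input consists of two graphs $G_1,G_2$ on $n$ nodes and a set of correctly matched seed pairs. We label the nodes so that the correct pairs are those of the form $(i,i)$.

In each step, PGM *uses* a matched pair $(u,w)$ that it has not used before. It gives one mark to every pair $(i,j)$ of unmatched nodes with $iu\in G_1$ and $jw\in G_2$. It then adds the pairs with $r$ marks to the map one at a time, skipping any that conflict with the map. It stops when all matched pairs have been used.

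### 3.1 The Deferred Variant

This variant, also from [16], adds a pair only when all matched pairs have been used. It then adds a single pair of unmatched nodes with the most marks, provided that this pair has at least $r$ marks. In both variants the remaining choices are made at random. Our results hold for both.

## 4. MODEL

Let $H$ be any graph on $n$ nodes, called the *host*. Write $H_p$ for the subgraph that keeps each edge independently with probability $p$. The true network is $G=H_p$. The observed graphs $G_1,G_2$ each keep every edge of $G$ independently with probability $s$. Each node is a seed independently with probability $x$.

The choice $H=K_n$ gives the $G(n,p;s)$ model, and $p=1$ gives an arbitrary fixed network. With $q=ps^2$, the intersection $G_1\cap G_2$ is distributed as $H_q$. The *codegree* of two distinct nodes is their number of common neighbors in $H$.

### 4.1 Matching Errors

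As in [16], we compare a wrong pair with the correct pair that competes with it. Counting only the steps at which one of them gains a mark gives a bound that is valid for every host.

**LEMMA 1.** *Suppose that $P$ ordered pairs of nodes have codegree at least $r$. Then PGM makes an error with probability at most $P(8p)^r$. If it makes no error, it matches exactly the nodes activated by $r$-neighbor bootstrap percolation on $G_1\cap G_2$.*

**PROOF.** In the absence of errors, the marks of $(i,i)$ count the used neighbors of $i$ in $G_1\cap G_2$. This gives the second statement.

Stop the algorithm at its first error. All used pairs are then correct, so the wrong pair has codegree at least $r$. Fix such a pair $(i,j)$. We may assume $p\le1/8$.

Consider a step that uses $(u,u)$ while $i$ and $j$ are unmatched. Call it *relevant* if it marks $(i,i)$ or $(i,j)$, which requires $ui\in H$. An edge is examined only when one of its ends is used, so $ui$ and $uj$ have not yet been examined. Given the past and $ui\in H$, the step marks $(i,i)$ with probability $ps^2$, and marks $(i,j)$ with probability at most $p^2s^2$. Hence each relevant step marks $(i,j)$ with conditional probability at most $p$.

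Suppose that $(i,j)$ is the first error, and is matched with $k\ge r$ marks. Then $(i,i)$ has at most $k$ marks. In the basic variant it had fewer than $r$ before the last step, and in the deferred variant $k$ is maximal. So $k$ of the first $2k$ relevant steps marked $(i,j)$. The probability of this, summed over $k$, is at most

$$\sum_{k\ge r}\binom{2k}{k}p^k\le 2(4p)^r\le(8p)^r.\qquad\square$$

## 5. PERFORMANCE OF PGM ON GENERAL NETWORKS

### 5.1 Main Theorems

The host and the parameters $p,s,x$ may depend on $n$. We use two alternative hypotheses.

* **(A)** All codegrees in $H$ are less than $r$. The value of $p$ is arbitrary.
* **(B)** $p\ll n^{-2/r}$. The codegrees in $H$ are arbitrary.

**THEOREM 2 (SUBCRITICAL REGIME).** *Fix $r\ge3$ and $\varepsilon\in(0,1]$, and assume (B). Let $H$ have maximum degree $D$, with $d=Dps^2\to\infty$. If $x\le(1-\varepsilon)x_c(d)$, then w.h.p. PGM stops with at most $nx_*(d)=o(n)$ matched pairs.*

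The opposite direction is our main result.

**THEOREM 3 (SUPERCRITICAL REGIME).** *Fix $r\ge3$ and $\varepsilon\in(0,1]$, and assume (A) or (B). Let $H$ have minimum degree $D$, with $d=Dps^2\to\infty$. If $x\ge(1+\varepsilon)x_c(d)$, then w.h.p. PGM matches $n-o(n)$ nodes and makes no error. If also $d\ge\log^3n$, then w.h.p. it matches all $n$ nodes correctly.*

*For $r=2$ under (A), the first conclusion holds when $x\ge d^{-2}(\log d)^{C'}$, where $C'$ is an absolute constant.*

### 5.2 Proof Sketch and the Percolation Estimate

Lemma 1 reduces both theorems to bootstrap percolation on $H_q$. The difficult case is (A) with $q$ close to one. The graph then has little or no randomness to expose, and a typical node has no seed among its neighbors. Neighborhoods need not resemble trees, and the whole graph may lie within distance three of a node. We rely on the following estimate.

**THEOREM 4.** *For each $r\ge2$ there is a constant $C$ with the following property. Let $H$ have minimum degree at least $D$. Let $1\le\Delta\le D$, and suppose that either $\Delta=D$ or all codegrees are at most $\Delta$. Let $q,\varepsilon\in(0,1]$ and $d=Dq\ge8$, and suppose that $(1+\varepsilon)x_c(d)\le x\le1/d$. Put*

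$$L=\frac{\log d}{\varepsilon},\qquad \Lambda=\min\Big\{d,\ \frac{D^2x}{\Delta}\Big\}.$$

*Then any given node $v$ is activated by $r$-neighbor bootstrap percolation on $H_q$, with seed density $x$, with probability at least*

$$1-\exp\big(1-\Lambda/L^{C}\big).$$

*This remains true if only seeds and edges within $H$-distance $8L$ of $v$ are used.*

A *witness* for $v$ is an $r$-ary tree in $H_q$, rooted at $v$, whose leaves are seeds. Above $x_c$, the expected number of witnesses grows exponentially with their size, so trees of size $O(L)$ suffice.

Two witnesses overlap in a forest. With suitable weights, each component of this forest contributes a factor governed by the number of branches that it is missing. There are only polynomially many components with a given number of missing branches. Moreover, each component away from the root closes a cycle, which is unlikely when codegrees are small. Janson's inequality then gives the bound. The full proof is in the appendix.

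### 5.3 Proofs of Theorems 2 and 3

By Lemma 1, errors are impossible under (A) and have probability $O(n^2p^r)=o(1)$ under (B). It remains to study the active set in $H_q$. Under (B) we have $Dq^r\le np^r\ll1/n$, so

$$Dx_*(d)=\Big(\frac{(r-1)!}{Dq^r}\Big)^{1/(r-1)}\gg n^{1/(r-1)}.\tag{2}$$

**PROOF OF THEOREM 2.** We adapt the exposure procedure of [12]. Give each node $u$ its own sequence $\xi_{u,1},\xi_{u,2},\dots$ of independent Bernoulli($q$) variables. Use the active nodes one at a time. When $w$ is the $k$-th used $H$-neighbor of an inactive node $u$, let $\xi_{u,k}$ decide whether $uw\in H_q$. No edge is examined twice, so this generates the process correctly.

Let $t=\lfloor Dx_*\rfloor$. Let $B$ consist of the seeds and of the nodes $u$ with $\xi_{u,1}+\dots+\xi_{u,t}\ge r$. Nodes belong to $B$ independently, each with probability at most

$$x+\frac{(dx_*)^r}{r!}=x+\frac{x_*}{r}\le\Big(1-\frac\varepsilon2\Big)x_*.$$

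By (2) and the Chernoff bound, w.h.p. $|B|\le nx_*$ and every node has at most $t$ host neighbors in $B$. On this event, the first node activated outside $B$ would have at most $t$ used host neighbors. Its activation would then place it in $B$, a contradiction. So all active nodes lie in $B$. $\square$

**PROOF OF THEOREM 3.** Let $r\ge3$. The active set is monotone in the seed set, so we may take $x=(1+\varepsilon)x_c(d)$. This is at most $1/d$ for large $d$.

Under (A), apply Theorem 4 with $\Delta=r-1$. Then $D^2x\ge d^2x=\Omega(d^{(r-2)/(r-1)})$. Under (B), apply it with $\Delta=D$ and use (2). In both cases

$$\Lambda=\Omega\big(\min\{d^{1/2},\,n^{1/(r-1)}\}\big).$$

Since $L=O(\log d)$ and $d\le n$, we get $\Lambda/L^C\to\infty$. The expected number of inactive nodes is therefore $o(n)$, and Markov's inequality applies. If $d\ge\log^3n$, then $\Lambda/L^C\gg\log n$ and this expectation is $o(1)$.

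For $r=2$, take $\Delta=\varepsilon=1$ and $x=d^{-2}(\log d)^{C+1}$. Then $\Lambda/L^C\ge\log d$ for large $d$. $\square$

### 5.4 Interpretation and Consequences

*The constant is best possible under either hypothesis.* Under (B), Theorems 2 and 3 locate the transition at $x_c(d)$ for every asymptotically regular host. For (A), fix $s$, take $p=1$, and let $H$ be a typical Erdős–Rényi graph of mean degree $\log^2n$. It is asymptotically regular, its codegrees are at most two, and by Theorem 1 it needs density $(1-o(1))x_c(d)$. Even for $H=K_n$, hypothesis (B) extends [16] to $r=3$ and to a wider range of $p$.

*The relevant condition is local.* When codegrees are at most $\Delta$, every node has $\Omega(D^2/\Delta)$ nodes within distance two. Up to a constant, $D^2x/\Delta$ is thus a lower bound on the expected number of seeds within two steps. The intuition in [16] that nodes should be close to seeds survives in this form, but it places no constraint on the diameter.

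*The codegree exponent is optimal.* For $q=1$, $r\ge3$ and fixed $\varepsilon$, Theorem 4 is effective at density $(1+\varepsilon)x_c$ for codegrees up to $d^{(r-2)/(r-1)}/\mathrm{polylog}\,d$. The graph $G(n,n^{-1/r})$ has codegrees of order $d^{(r-2)/(r-1)}$ and $nx_c=\Theta(1)$, so it receives no seed with probability bounded away from zero. Similarly, incidence graphs of projective planes have $\Theta(d^2)$ nodes, so some growing factor is necessary for $r=2$.

Theorem 4 also bounds the size of contagious sets.

**COROLLARY 1.** *Let $H$ have $n$ nodes and minimum degree $d\to\infty$.*

1. *Fix $r\ge3$ and $0<\gamma<\frac{r-2}{r-1}$. If all codegrees are at most $d^\gamma$, then $m(H,r)\le(1+o(1))\,nx_c(d)$.*
2. *If $H$ has no 4-cycles, then $m(H,2)\le nd^{-2}(\log d)^{O(1)}$.*

**PROOF.** Take $q=1$. The seeds, together with the nodes that they fail to activate, form a contagious set. Its expected size is at most $nx+n\exp(1-\Lambda/L^C)$.

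For part 1, take $x=(1+\varepsilon)x_c(d)$ with $\varepsilon$ fixed and arbitrarily small. Then $\Lambda$ is at least a positive power of $d$. For part 2, take $\Delta=\varepsilon=1$ and $x=d^{-2}(\log d)^{C+2}$. In both cases the second term is $o(nx)$. $\square$

Part 2 proves the conjecture of [7] up to a polylogarithmic factor. The exponent 2 cannot be increased [7, Theorem 4].

## 6. NETWORKS WITH LONG DISTANCES

### 6.1 Geometric Graphs

Place the nodes uniformly on the unit torus, and join them in $H$ when their distance is at most $R$. If $R\to0$ and $nR^2\gg\log n$, then w.h.p. all degrees are $(1+o(1))\pi nR^2$. Under (B), and provided $d=\pi nR^2ps^2\to\infty$, the threshold is therefore $x_c(d)$.

For example, take $r=4$, $R=n^{-0.24}$, $p=n^{-0.51}$ and $s$ fixed. Typical distances are $\Omega(n^{0.24})$. The Erdős–Rényi graph of the same degree has bounded diameter, yet the two networks need asymptotically the same number of seeds.

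The geometric experiment in [16] lies outside our hypotheses. Its edges are not thinned, so nearby nodes share many of their neighbors. Its mean degree, about 3, is also below the numerically estimated value 4.51 at which a giant component appears [2].

### 6.2 Rings That Need Far Fewer Seeds

In a long network, a rare local accumulation of seeds can start a front that travels far. This is the nucleation mechanism of Aizenman and Lebowitz [1], and the front is like the wave of [6].

**THEOREM 5.** *Fix $r\ge3$ and $s\in(0,1]$, and let $p=1$. Let $k\to\infty$ with $k\le\log n$. There is a connected $2k$-regular host satisfying (A), of diameter $\Omega(n/k^2)$, on which seed density $x=\exp(-k^{1/r})$ w.h.p. matches $n-o(n)$ nodes without error.*

For comparison, the Erdős–Rényi threshold at this degree is $\Theta(k^{-r/(r-1)})$.

**PROOF.** By [9], there is a set $B\subset[0,M)$ of $k$ integers with distinct nonzero differences, where $M=O(k^2)$. We may assume that $0\in B$ and that $M$ is prime. Let $S=M+B$, and join each $u\in\mathbb Z_n$ to $u\pm a$ for all $a\in S$.

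The graph is connected because $\gcd S=1$. Its edges have length less than $2M$, which gives the diameter. Sums of two elements of $S$ lie in $[2M,4M)$, and differences lie in $(-M,M)$. So for large $n$, each nonzero residue has at most two ordered representations as a sum of two elements of $\pm S$. All codegrees are thus at most two. By Lemma 1, it suffices to show that a given node $v$ is activated w.h.p.

Let $d=2ks^2$. Take an arc $I$ of $2M$ nodes, and extend it by $\lceil16M\log d\rceil$ nodes on each side to an arc $J$. Say that $J$ *ignites* if the seeds and edges inside $J$ activate all of $I$.

At density $x_1=2x_c(d)$, Theorem 4 applies with $\varepsilon=1$, $\Delta=2$ and $\Lambda=\Omega(\sqrt k)$. A union bound over $I$ shows that $J$ ignites w.h.p. By Markov's inequality, with probability at least $1/2$ it ignites and contains at most

$$b=3x_1|J|=O\big(k^{1-1/(r-1)}\log k\big)$$

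seeds. Lowering the density from $x_1$ to $x$ multiplies the probability of each such seed configuration by at least $x^b$. At density $x$, the arc therefore ignites with probability at least $x^b/2=\exp(-o(k))$.

Call $u$ *weak* if fewer than $r$ of the edges from $u$ to $u-S$ lie in $H_q$. For large $k$ this has probability at most $\exp(-ck)$, where $c=c(s)\in(0,1]$.

Consider the arc of length $\lfloor\exp(ck/2)\rfloor\le\sqrt n$ that ends at $v$. W.h.p. it contains no weak node. It also contains $\exp(ck/2-o(k))$ disjoint translates of $J$. These ignite independently, so w.h.p. one of them does. A node that is not weak becomes active once its $2M$ predecessors are active, so the activation reaches $v$. $\square$

## 7. CONCLUSION

For fixed $r\ge3$ and growing degree, the Erdős–Rényi seed threshold is a worst-case guarantee for PGM on all networks in which no two nodes have $r$ common neighbors. Long distances do not raise it, and some networks with long distances need far fewer seeds.

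We have not removed the logarithmic factors for $r=2$. We also have not controlled matching errors when both (A) and (B) fail. Theorem 4 shows that bootstrap percolation succeeds at much larger codegrees, but wrong pairs may then spread as well.

## APPENDIX

### Proof of Theorem 4

Implied constants depend only on $r$. Put

$$\alpha=x/x_c,\qquad y=dx_*,\qquad \ell=\lceil6L\rceil,\qquad N=1+r+r^2(r\ell+1).$$

From (1) and $\log\alpha\ge\log(1+\varepsilon)\ge\varepsilon/2$ we obtain

$$dy^{r-1}=(r-1)!,\qquad x=\alpha\Big(1-\frac1r\Big)\frac yd,\qquad \alpha^\ell\ge d^3.\tag{3}$$

There is nothing to prove unless $\Lambda\ge L^C$. We have $L\ge2$, $N=O(L)$ and $\Lambda\le d\le D$. By taking $C$ large, we may therefore assume that $\Lambda$, $d$ and $D$ exceed any fixed power of $N$. In particular $Ny\le1/2$ and $N^2/D\le1/4$, and the geometric series in the final bounds have ratio at most $1/2$.

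We say that we are in the *sparse case* if $\Delta\le D/(2N^2)$. Then $\Delta<D$, so all codegrees are at most $\Delta$. Put $\rho=\Delta/D$ in the sparse case, and $\rho=1$ otherwise. Since $x\le1/d$ gives $\Lambda\le D/(q\Delta)$, in both cases

$$q\rho\le 2N^2q\Delta/D\le 2N^2/\Lambda.\tag{4}$$

For each node $u$, fix a set $O(u)$ of exactly $D$ of its neighbors. In both cases $|O(u)\cap O(u')|\le\Delta$ for $u\ne u'$. Below, trees have *vertices* and $H$ has *nodes*.

**Step 1: Random witnesses.** Generate an ordered rooted tree $\tau$ as follows. Vertices at depth 0 and 1 have $r$ children. Every other vertex independently has $r$ children with probability $1/r$, and none otherwise. This critical branching process is almost surely finite.

Define $\varphi:\tau\to H$ by sending the root to $v$, and sending each child of a vertex $a$ to an independent uniform element of $O(\varphi(a))$. Call $T=(\tau,\varphi)$ *good* if:

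* each of the $r^2$ subtrees rooted at depth 2 has exactly $\ell$ internal vertices;
* $\varphi$ is injective;
* in the sparse case, the image tree is an induced subgraph of $H$.

A good tree has $N$ vertices and depth at most $\ell+2\le8L$.

By the standard formula for the total progeny of a branching process, a given subtree has $\ell$ internal vertices with probability

$$\frac{1}{r\ell+1}\,\mathbb P\{\mathrm{Bi}(r\ell+1,1/r)=\ell\}\ \ge\ N^{-2}.$$

The inequality holds because $\ell$ is a mode of this binomial.

Given such a shape, place its vertices from the root down. Each vertex repeats an earlier image with probability at most $N/D$. In the sparse case, it is adjacent to an earlier image other than its parent's with probability at most $N\Delta/D$. The total failure probability is at most $1/4+1/2$. Hence

$$\mu:=\mathbb P\{T\text{ is good}\}\ \ge\ \tfrac14N^{-2r^2}.\tag{5}$$

**Step 2: Janson's inequality.** For good $T$, let $I_T$ indicate that all edges of its image lie in $H_q$ and all its leaves are mapped to seeds. If some $I_T=1$, then $v$ is activated from within distance $8L$. Put

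$$X=\sum_{T\text{ good}}\mathbb P(T)\,\frac{I_T}{\mathbb E I_T},$$

so that $\mathbb EX=\mu$.

Janson's inequality [11, Theorem 2.14] applies to a sum $Y=\sum_A I_A$, where $I_A$ indicates that $A$ is contained in a random set with independent elements. It gives

$$\mathbb P\{Y=0\}\le\exp\Big(-\frac{(\mathbb EY)^2}{2\sum_{A\cap A'\neq\emptyset}\mathbb E I_AI_{A'}}\Big),$$

where the sum runs over ordered pairs and includes the diagonal. It extends to positive weights: approximate them by rationals, clear denominators, and repeat each set accordingly. The copies can be made distinct by adding private elements that are present with probability one. Thus

$$\mathbb P\{X=0\}\le\exp\Big(-\frac{\mu^2}{2\Gamma}\Big),\qquad \Gamma=\sum_{T,T'}\mathbb P(T)\mathbb P(T')\,q^{-e}x^{-m}.\tag{6}$$

Here $e$ counts the edges common to both images, and $m$ counts the *common leaves*, that is, the nodes that are leaves of both. The sum runs over good pairs with $e+m\ge1$. We shall prove

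$$\Gamma=O\big(N^{4r+2}/\Lambda\big).\tag{7}$$

**Step 3: The overlap forest.** A good pair $T=(\tau,\varphi)$, $T'=(\tau',\varphi')$ defines a partial bijection $\sigma$ between $\tau$ and $\tau'$, which identifies vertices with equal images. The identified vertices and the common edges form a forest $F$, determined by $(\tau,\tau',\sigma)$.

Let $K$ be a component of $F$, with $e_K$ edges, $m_K$ common leaves and $h_K$ other vertices. We regard its set of common leaves as part of its data. Define its *deficit* by $f_K=rh_K-e_K$. Since $h_K+m_K=e_K+1$,

$$f_K-1=(r-1)h_K-m_K.\tag{8}$$

View $K$ inside $\tau$, and form a list of *defects*:

* each child outside $K$ of a vertex of $K$ is listed once;
* each leaf of $\tau$ that lies in $K$ but is not a common leaf is listed $r$ times.

Every edge of $K$ joins an internal vertex of $\tau$ to one of its $r$ children, so the list has length exactly $f_K$. In particular $f_K\ge0$. The list and the top vertex determine $K$, including its common leaves. For fixed $\tau$, there are consequently at most $N^{f+1}$ possible components of deficit $f$, and at most $N^f$ that contain the root.

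Call a component that does not contain the root *closed* if $f_K=0$, and *open* otherwise. The deficit is symmetric in $\tau$ and $\tau'$. A closed component therefore consists, in each tree, of a vertex and all its descendants, and it has $m_K\ge1$. Its top is the same in both trees, being either its only vertex or its only vertex of degree $r$.

**Step 4: The probability of an overlap.** Fix $(\tau,\tau',\sigma)$, with $k_0$ closed and $k_1$ open components. We claim that the probability that $\varphi,\varphi'$ are good and produce $\sigma$ is at most

$$D^{-e}\Big(\frac{\Delta}{D^2}\Big)^{k_0}D^{-k_1}\rho^{\lceil k_1/r\rceil}.\tag{9}$$

Each pair of maps has probability $D^{-2(N-1)}$. After identification, there are $2(N-1)-e-k_0-k_1$ vertices to place besides the root. We place them in three stages, working downward within each stage:

1. the vertices of $\tau$ outside closed components;
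2. the vertices of $\tau'$ not identified with any vertex of $\tau$;
3. the vertices of closed components.

Closed components contain all their descendants in both trees. So each vertex is placed after a parent, and has at most $D$ possible images. There are two further savings.

First, the top of a closed component has a parent in each tree, and both are placed before stage 3. Their images differ, since otherwise the edge to the parent would belong to $F$. The top thus has at most $\Delta$ possible images. This saves a factor $(\Delta/D)^{k_0}$.

Second, suppose that we are in the sparse case. Let $a$ be the top in $\tau'$ of an open component, and let $b$ be its parent in $\tau'$. If $b$ were identified with a vertex of $\tau$, then $ab$ would be an edge of $F$, because the image of $\tau$ is induced. This contradicts the choice of $a$. Hence $b$ is placed in stage 2, after both $a$ and its own parent. Its image is a common neighbor of two distinct nodes, which leaves at most $\Delta$ choices. Each such $b$ serves at most $r$ open components, so we save a factor $\rho^{\lceil k_1/r\rceil}$. This proves (9).

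**Step 5: Summing over the second shape.** Fix $\tau$. The *description* of $(\tau',\sigma)$ lists the components of $F$ as subtrees of $\tau$, with their common leaves. For each non-root component, it also records which vertex is the top in $\tau'$, and the rank of that vertex in the depth-first order of $\tau'$. This extra information takes at most $N^2$ values per component.

For each description we claim that

$$\sum_{(\tau',\sigma)}\mathbb P(\tau')\ \le\ r^{r+1}\prod_K\big((r-1)!\big)^{h_K}\Big(1-\frac1r\Big)^{m_K}.\tag{10}$$

To see this, build $\tau'$ and $\sigma$ together in depth-first order. On reaching a vertex, we know whether it is identified, and with which vertex of $F$. For a top this follows from its rank, and otherwise it was decided at the parent. The total weight of the choices at the vertex is bounded as follows.

* A vertex outside $F$ contributes at most 1.
* A common leaf must be childless, and contributes at most $1-1/r$.
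* Any other vertex of $F$ with no children in its component contributes at most $1\le(r-1)!$.
* A vertex with children in its component must branch, which has probability $1/r$. Those children can be assigned positions in at most $r!$ ways. It contributes at most $(r-1)!$.

The $r+1$ vertices of depth at most 1 branch with probability one, which costs at most an extra factor $r$ each. This proves (10).

Combine (9) and (10) with the factor $q^{-e}x^{-m}$ in (6). A description then contributes to $\Gamma$ at most

$$\mathbb P(\tau)\,r^{r+1}\Big(\frac{\Delta}{D^2}\Big)^{k_0}D^{-k_1}\rho^{\lceil k_1/r\rceil}\prod_Kw(K),\tag{11}$$

where, by (3) and (8),

$$w(K)=\big((r-1)!\big)^{h_K}\Big(1-\frac1r\Big)^{m_K}d^{-e_K}x^{-m_K}=d\,y^{f_K-1}\alpha^{-m_K}.\tag{12}$$

This identity is the reason for the branching probability $1/r$. At a given deficit, the weight does not grow with the size of $K$.

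**Step 6: Summing over components.** We bound the total contribution of one component of each kind.

*Closed components.* By (3), $w(K)\le d/(\alpha y)\le1/x$. There are at most $N\cdot N^2$ choices. Including the factor $\Delta/D^2$, the total is at most $N^3/\Lambda$.

*Open components.* Including the factor $1/D$, the total is at most

$$\frac{N^2}{D}\sum_{f\ge1}N^{f+1}dy^{f-1}\le2qN^4.$$

*The root component.* If it has no edge, its weight is $w_0=(r-1)!$. Otherwise it contains a child $u$ of the root. Consider the subtrees of $\tau$ rooted at the other $r-1$ children of the root and at the $r$ children of $u$. They are disjoint, and each has at least $\ell$ leaves. If one of them contains no defect, then it lies in $K$ and all its leaves are common. Hence $m_K\ge\ell$ or $f_K\ge2r-1$.

Using (3) and $y\ge1/d$, the total weight $R$ of root components with an edge therefore satisfies

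$$R\le\alpha^{-\ell}\sum_{f\ge0}N^fdy^{f-1}+\sum_{f\ge2r-1}N^fdy^{f-1}\le\frac2d+2N^{2r-1}dy^{2r-2}=O\Big(\frac{N^{2r-1}}{d}\Big).$$

Next, sum over the numbers of closed and open components. For closed components,

$$U=\sum_{k\ge1}\big(N^3/\Lambda\big)^k=O\big(N^3/\Lambda\big).$$

For open components, group the terms by $j=\lceil k/r\rceil$, and use $q^k\le q^j$ and (4):

$$W=\sum_{k\ge1}(2qN^4)^k\rho^{\lceil k/r\rceil}\le r\sum_{j\ge1}\big((2N^4)^rq\rho\big)^j=O\big(N^{4r+2}/\Lambda\big).$$

Pairs that meet only at the root do not occur in $\Gamma$. Summing (11) over descriptions, and then over $\tau$, gives

$$\Gamma\le r^{r+1}\big[(w_0+R)(1+U)(1+W)-w_0\big]=O\big(N^{4r+2}/\Lambda\big),$$

which is (7). Together with (5), this yields

$$\frac{\mu^2}{2\Gamma}=\Omega\big(\Lambda N^{-4r^2-4r-2}\big).$$

For large enough $C$ this is at least $\Lambda/L^C$, and (6) completes the proof. $\square$
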